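# Tuning the Group LAD-LASSO from a Single Fit When the Dimension Is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The group LAD-LASSO combines a loss without curvature and a penalty that is neither smooth nor strongly convex. It therefore lies outside the existing theory for estimating prediction error from one high-dimensional fit. This paper supplies such a theory when the number of predictors is proportional to the sample size $n$, the groups have bounded size, and the penalties are nonrandom and of order $\sqrt n$. The predictors are sub-Gaussian with bounded densities, the signal is bounded in mean square, and the errors have bounded positive densities. Sparsity, normality and error moments are not assumed. If every group has at least two predictors, we prove that the objective grows quadratically around its minimizer. If every group has one predictor, this is false. In the first case a closed formula recovers all $n$ leave-one-out residuals uniformly over the tuning range, and so gives asymptotically optimal tuning within that range. Under one more density condition, it estimates the prediction error at each tuning value at rate $n^{-1/2}\log^{3/2}n$. For independent standardized predictors, the formula reduces to solving the Yuan–Lin degrees of freedom equation.

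Keywords: **Group LAD-LASSO, Leave-one-out cross-validation, Degrees of freedom, Proportional asymptotics**

## 1 Introduction

A penalized regression method is not fully specified until its tuning parameter is chosen. Lilly and Billor proposed the group LAD-LASSO for grouped predictors and responses with outliers. It joins the group penalty of Yuan and Lin (2006) to the least absolute deviation (LAD) loss used by Wang et al. (2007). They tune it by cross-validation and, in its adaptive version, by a criterion built on the Yuan–Lin degrees of freedom. Their theory keeps the dimension $p$ fixed, but their examples include $(n,p)=(100,400)$ and $(120,100)$. In such dimensions, holding out a fixed fraction of the sample changes the risk being estimated, while leave-one-out cross-validation needs $n$ further fits for each tuning value.

Several methods estimate the prediction error from one fit when $p$ is proportional to $n$. Miolane and Montanari (2021) treat the least squares LASSO with Gaussian predictors. Bellec (2023) allows losses with a Lipschitz derivative, again with Gaussian predictors. Rahnama Rad and Maleki (2020) justify approximate leave-one-out formulas for smooth losses and penalties. Auddy et al. (2024) and Bellec (2025) allow nonsmooth penalties, but they use a smooth loss, a strongly convex penalty and Gaussian predictors.

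Less is known when the loss has a corner. Vapnik and Chapelle (2000) and Wang et al. (2018) derive leave-one-out formulas by treating the set of observations at the corner as fixed. The formula studied here is of this type, and the idea behind it is theirs. For Gaussian predictors, Thrampoulidis et al. (2018) find the limiting risk of penalized LAD in terms of the unknown signal and error distributions. Gibbs et al. (2025) recover the signs of leave-one-out residuals from the dual variables of quantile regression. We know of no proof that a one-fit formula recovers the residuals themselves in proportional dimension when both the loss and the penalty are nonsmooth, even for Gaussian predictors.

This paper gives such a proof for the group LAD-LASSO, without a ridge term and for non-Gaussian predictors. The result depends on the grouping. With single predictors the problem is a linear program, and it interpolates as many observations as it selects coefficients. With groups of size at least two, we show that the number of interpolated observations lies between the number of selected groups and the number of selected coefficients, at a distance of order $n$ from each. The first gap makes the estimator stable, and the second makes its dual variables stable.

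Section 2 defines the estimator. Section 3 gives the formula, the tuning rule and the theorems. Section 4 discusses their limits, and the appendix contains the proofs.

## 2 Group LAD-LASSO

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, with design matrix $X$. The predictors form $K$ disjoint groups of sizes $p_1,\ldots,p_K$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm. For nonrandom weights $w_k>0$, put $\lambda_k=\lambda w_k$ and let $\hat\beta=\hat\beta_\lambda$ minimize

$$Q(\beta)=\sum_{i=1}^n|y_i-x_i^T\beta|+\sqrt n\sum_{k=1}^K\lambda_k\|\beta_k\|. \tag{1}$$

This is the criterion of Lilly and Billor with the tuning parameter rescaled. Write $r_i=y_i-x_i^T\hat\beta$ and

$$Z=\{i:r_i=0\},\qquad A=\{k:\hat\beta_k\ne0\},\qquad d=\sum_{k\in A}p_k .$$

A vector $\hat\beta$ is a minimizer exactly when there is a *score* $\psi\in[-1,1]^n$ such that

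$$\psi_ir_i=|r_i|,\qquad \|X_k^T\psi\|\le\sqrt n\lambda_k,\qquad \hat\beta_k^TX_k^T\psi=\sqrt n\lambda_k\|\hat\beta_k\| \tag{2}$$

for all $i$ and $k$, where $X_k$ holds the columns of group $k$. The score is the solution of the dual problem.

## 3 Leave-One-Out Residuals from One Fit

Let $\hat\beta^{-i}$ minimize (1) with the $i$th loss term removed, and put $\tilde r_i=y_i-x_i^T\hat\beta^{-i}$. Let $H$ be the Hessian of the penalty on the selected groups. It is block diagonal, with blocks

$$H_k=\frac{\sqrt n\lambda_k}{\|\hat\beta_k\|}\Big(\mathrm{Id}-\frac{\hat\beta_k\hat\beta_k^T}{\|\hat\beta_k\|^2}\Big),\qquad k\in A.$$

Let $X_{ZA}$ be the submatrix of interpolated rows and selected columns, and define $P$ and $V$ by

$$\begin{pmatrix}H&X_{ZA}^T\\X_{ZA}&0\end{pmatrix}^{-1}=\begin{pmatrix}P&*\\ *&-V\end{pmatrix}. \tag{3}$$

The approximation to $\tilde r_i$ is

$$\check r_i=r_i+\kappa_i\psi_i,\qquad \kappa_i=\begin{cases}x_{iA}^TPx_{iA},&i\notin Z,\\ 1/V_{ii},&i\in Z.\end{cases} \tag{4}$$

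It uses one fit and one matrix inversion. Neither the error density nor the covariance of the predictors is estimated.

### 3.1 Tuning Parameter Selection

For a fixed Lipschitz function $\varphi$, define

$$R(\beta)=\mathbb E[\varphi(y-x^T\beta)-\varphi(y)],\qquad \hat R(\lambda)=\frac1n\sum_{i=1}^n[\varphi(\check r_i)-\varphi(y_i)].$$

Subtracting $\varphi(y)$ keeps the risk finite for errors without a mean, and it does not affect comparisons. Choose $\hat\lambda$ to minimize $\hat R$ over a finite grid $\Lambda_n$, which may be arbitrarily fine. For $\varphi(t)=|t|$, this amounts to minimizing $\sum_i|r_i|+\sum_i\kappa_i|\psi_i|$.

### 3.2 Theoretical Properties

Fix a constant $L\ge2$, a positive continuous function $f_0$, and an integrable function $f_1\le L$. The distribution of $(x,y)$ may change with $n$, subject to the following assumptions.

- **(A1)** $n/L\le p\le Ln$, $p_k\le L$ and $1/L\le w_k\le L$. The tuning range is $\Lambda=[1/L,L]$, and $\Lambda_n\subset\Lambda$.
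- **(A2)** The vector $x$ has a density bounded by $L^p$. For every unit vector $\theta$, the variable $x^T\theta$ has a density bounded by $L$, and $\mathbb E\exp\{(x^T\theta)^2/L^2\}\le2$.
- **(A3)** $y=\mu(x)+\varepsilon$, where $\mathbb E\mu(x)^2\le L$ and the conditional density of $\varepsilon$ given $x$ lies between $f_0$ and $f_1$.

One more assumption is used only for rates.

- **(A4)** Each group of predictors has a conditional density bounded by $L$ given the other groups.

For suitable $L$, (A2) and (A4) hold for centered Gaussian predictors whose covariance eigenvalues are bounded above and below. They also hold for independent centered sub-Gaussian predictors with bounded densities, and for any sub-Gaussian vector plus independent $N(0,\sigma^2\mathrm{Id})$ noise with fixed $\sigma>0$. Assumption (A3) allows a nonlinear $\mu$, heteroscedasticity, and $t$ or Cauchy errors.

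**Theorem 1.** *(Quadratic Growth) Assume (A1)–(A3).*

*(a) Suppose that $p_k\ge2$ for all $k$. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$. For every $\lambda\in\Lambda$, the minimizer and the score are unique,*

$$|A|+cn\le|Z|\le d-cn, \tag{5}$$

*and*

$$Q(\beta)-Q(\hat\beta)\ge cn\min\{\|\beta-\hat\beta\|^2,\|\beta-\hat\beta\|\}\quad\text{for all }\beta\in\mathbb R^p. \tag{6}$$

*(b) Suppose that $p_k=1$ for all $k$. For every $\lambda\in\Lambda$ and $c>0$, the probability of (6) tends to zero.*

Inequality (6) holds in every direction, although $p$ may exceed $n$. Part (b) shows that grouping is essential. Without it $H=0$, and formula (4) degenerates as well.

**Theorem 2.** *(Leave-One-Out Consistency) Assume (A1)–(A3) and $p_k\ge2$ for all $k$.*

*(a) For every $\epsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, formula (4) is defined throughout $\Lambda$ and*

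$$\sup_{\lambda\in\Lambda}\ \max_{i\le n}|\check r_i-\tilde r_i|\le\epsilon .$$

*(b) If (A4) also holds, then $n^{-1}\sum_i|\check r_i-\tilde r_i|=O_p(n^{-1/2}\log^{3/2}n)$ for each $\lambda\in\Lambda$.*

The theorem does not assume that $Z$ and $A$ stay the same when an observation is deleted. Its uniformity in $\lambda$ justifies the tuning rule.

**Theorem 3.** *(Optimal Tuning) Assume (A1)–(A3) and $p_k\ge2$ for all $k$.*

*(a) We have $\sup_{\lambda\in\Lambda}|\hat R(\lambda)-R(\hat\beta_\lambda)|\to_p0$, and hence*

$$R(\hat\beta_{\hat\lambda})-\min_{\lambda\in\Lambda_n}R(\hat\beta_\lambda)\to_p0. \tag{7}$$

*If (A4) also holds, then $\hat R(\lambda)-R(\hat\beta_\lambda)=O_p(n^{-1/2}\log^{3/2}n)$ for each $\lambda\in\Lambda$.*

*(b) Suppose that $x\sim N(0,\Sigma)$, $\mu(x)=x^T\beta^*$, $\varepsilon$ is independent of $x$ with a fixed law, and $\varphi(t)=|t|$. Then (7) also holds with $R(\beta)$ replaced by the model error $(\beta-\beta^*)^T\Sigma(\beta-\beta^*)$.*

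*(c) Fix $\alpha\in(0,1)$, and let $\hat t$ be the empirical $(1-\alpha)$-quantile of the $|\check r_i|$ at $\hat\lambda$. For a new observation, $\Pr(|y-x^T\hat\beta_{\hat\lambda}|\le\hat t\mid\text{data})\to_p1-\alpha$.*

The usual degrees of freedom of a penalized LAD fit is $|Z|$ (Li and Zhu, 2008). The Yuan–Lin formula is $|A|+\sum_{k\in A}(p_k-1)\|\hat\beta_k\|/\|\tilde\beta_k\|$, in which Lilly and Billor take $\tilde\beta$ to be the unpenalized LAD estimator. Take instead $\tilde\beta=\hat\beta+\kappa X^T\psi/|Z|$, and equate the two quantities:

$$|Z|=|A|+\sum_{k\in A}(p_k-1)\frac{\|\hat\beta_k\|}{\|\hat\beta_k\|+\kappa\sqrt n\lambda_k/|Z|}. \tag{8}$$

Under (5), this equation has a unique root $\hat\kappa>0$.

**Theorem 4.** *(Degrees of Freedom) Assume (A1)–(A3) and $p_k\ge2$ for all $k$. If the coordinates of $x$ are independent with mean zero and variance one, then $\sup_{\lambda\in\Lambda}\max_i|\kappa_i-\hat\kappa|\to_p0$.*

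For such predictors, a scalar equation can therefore replace the matrix inversion without loss of consistency.

## 4 Conclusions

Under (A1)–(A3), groups of size at least two make the group LAD-LASSO stable enough for one fit to reproduce leave-one-out cross-validation. The results do not cover penalties of larger order than $\sqrt n$, which are used for very sparse signals, or discrete predictors. Adaptive weights are covered if they come from an independent sample and are truncated to $[1/L,L]$. Weights estimated from the same sample are not covered. The constants in the proofs are not optimized, and no numerical study is reported.

## References

[1] Auddy, A., Zou, H., Rahnama Rad, K., and Maleki, A. 2024. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. IEEE Transactions on Information Theory 70

[2] Bayati, M. and Montanari, A. 2012. The LASSO risk for Gaussian matrices. IEEE Transactions on Information Theory 58:1997-2017

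[3] Bellec, P. C. 2023. Out-of-sample error estimation for M-estimators with convex penalty. Information and Inference 12. arXiv:2008.11840

[4] Bellec, P. C. 2025. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. Preprint

[5] Bobkov, S. G. and Chistyakov, G. P. 2014. Bounds on the maximum of the density for sums of independent random variables. Journal of Mathematical Sciences 199:100-106

[6] Gibbs, I., Cherian, J. J., and Candès, E. J. 2025. Correcting the coverage bias of quantile regression. Preprint

[7] Li, Y. and Zhu, J. 2008. $L_1$-norm quantile regression. Journal of Computational and Graphical Statistics 17:163-185

[8] Lilly, K. and Billor, N. Robust Group LASSO Methods

[9] Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. Duke Mathematical Journal 29:341-346

[10] Miolane, L. and Montanari, A. 2021. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. Annals of Statistics 49:2313-2335

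[11] Rahnama Rad, K. and Maleki, A. 2020. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. Journal of the Royal Statistical Society Series B 82:965-996

[12] Rockafellar, R. T. and Wets, R. J.-B. 1998. Variational Analysis. Springer

[13] Thrampoulidis, C., Abbasi, E., and Hassibi, B. 2018. Precise error analysis of regularized M-estimators in high dimensions. IEEE Transactions on Information Theory 64:5592-5628

[14] Vapnik, V. and Chapelle, O. 2000. Bounds on error expectation for support vector machines. Neural Computation 12:2013-2036

[15] Vershynin, R. 2018. High-Dimensional Probability. Cambridge University Press

[16] Wang, H., Li, G., and Jiang, G. 2007. Robust regression shrinkage and consistent variable selection through the LAD-Lasso. Journal of Business and Economic Statistics 25:347-355

[17] Wang, S., Zhou, W., Lu, H., Maleki, A., and Mirrokni, V. 2018. Approximate leave-one-out for fast parameter tuning in high dimensions. International Conference on Machine Learning

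[18] Yuan, M. and Lin, Y. 2006. Model selection and estimation in regression with grouped variables. Journal of the Royal Statistical Society Series B 68:49-67

## 5 Appendix

### 5.1 Notation and Preliminary Lemmas

Constants $c,C$ may change from line to line, and $n$ is large. They depend only on $L,f_0,f_1$ unless more is said. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c'n}$, where $c'>0$ may depend on all fixed parameters. By (A3), $\Pr(|y_1|>T)\to0$ as $T\to\infty$, uniformly in $n$. All arguments apply equally when one or two rows are deleted and the scaling by $\sqrt n$ is kept. A solution of a reduced problem is always chosen as a measurable function of the reduced data.

Write $Y=(y_1,\ldots,y_n)^T$, $G=X/\sqrt n$ with rows $g_i^T$, and $b=\sqrt n\beta$. The objective becomes

$$q(b)=\|Y-Gb\|_1+\sum_k\lambda_k\|b_k\|.$$

For a set $J$ of groups, put $d_J=\sum_{k\in J}p_k$.

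We use the parametrization of Minty (1962). A point $z=(s,v)\in\mathbb R^n\times\mathbb R^p$ has $n+K$ *blocks* $z_a$. These are the scalars $s_i$, with radius $\rho_a=1$, and the vectors $v_k$, with radius $\rho_a=\lambda_k$. Let $\Pi$ project each block onto the centered ball of its radius, and define

$$(\psi,u)=\Pi z,\qquad(r,b)=z-\Pi z,\qquad F(z)=(r+Gb,\ u-G^T\psi).$$

Conditions (2) are equivalent to $F(z)=(Y,0)$, and we call such a point a *solution*. The set $Z$ consists of the row blocks inside their balls, and $A$ of the group blocks outside theirs. Put $\mathrm{gap}_a=|\,\|z_a\|-\rho_a|$.

Besides standard concentration inequalities (Vershynin, 2018), we use three facts.

**(F1)** W.o.p. $\|G\|\le C$. For a fixed matrix $B$ with $\|B\|\le C$ and rank at most $C\gamma n$, we have $\Pr(\|Bg_i\|^2>C'(\gamma+t))\le2e^{-tn}$. Both statements follow from (A2) by a net argument. Hence, for small $\gamma$, w.o.p. $\|Bg_i\|^2\le C\gamma\log(1/\gamma)$ simultaneously over any fixed family of such matrices indexed by the sets of at most $C\gamma n$ blocks.

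**(F2)** (Bobkov and Chistyakov, 2014.) Let $m(\xi)$ be the essential supremum of the density of $\xi$. Independent random vectors in $\mathbb R^k$ satisfy $m(\sum_i\xi_i)^{-2/k}\ge e^{-1}\sum_im(\xi_i)^{-2/k}$.

**(F3)** A subset $U$ of the centered ball of radius $C\sqrt n$ in $\mathbb R^k$ has volume at most $e^{\pi C^2n}\int_Ue^{-\pi\|t\|^2}dt$. Thus, for $k\le Cn$ and $\tau\le1$, a ball of radius $\tau\sqrt n$ has volume at most $C^n\tau^k$. Also, rounding the ball of radius $C\sqrt n$ to $\tau\mathbb Z^k$ gives at most $C^n\tau^{-k}$ points.

**Lemma 1.** *Fix $c_1>0$ and $\tau\in(0,1)$. For nonrandom $\psi^0,u^0,\theta$ with $\|\psi^0\|\ge c_1\sqrt n$ and $\|\theta\|=1$, and any set $I$ of rows,*

$$\Pr\big(\|G^T\psi^0-u^0\|\le\tau\sqrt n,\ \|(X\theta)_I\|\le\tau\sqrt n\big)\le C^n\tau^{p+|I|}.$$

*Here $C$ depends on $c_1$ but not on $\tau$.*

*Proof.* Let $\omega(x)=\tau+\exp\{-(x^T\theta)^2/\tau^2\}$, so that $\tau\le\mathbb E\omega\le C\tau$. The indicator of the second event is at most $e^n\prod_{i\in I}\omega(x_i)$. Tilting the law of each row in $I$ by $\omega/\mathbb E\omega$ extracts a factor of at most $(C\tau)^{|I|}$. The rows remain independent, with densities at most $2L^p/\tau\le(2L)^p$. By (F2), $G^T\psi^0$ then has density at most $C^p$. Apply (F3). ∎

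A *variant* of the sample is obtained by replacing at most one response by an arbitrary number. A leave-one-out solution, extended by $s_i=0$, solves the variant in which $y_i$ is replaced by its leave-one-out prediction.

**Lemma 2.** *There are $\delta,c_*>0$ such that, w.o.p., every solution of every variant, for every $\lambda\in\Lambda$, satisfies*

$$\|b\|\le C\sqrt n,\qquad|A|\ge\delta n,\qquad\|\psi\|\ge c_*\sqrt n.$$

*Proof.* We first show that w.o.p. $\|Gb\|_1+\|b\|_1\ge c\sqrt n\|b\|$ for all $b$, an inequality of Kashin type. A vector with $\|b\|=\sqrt n$ and $\|b\|_1\le\epsilon n$ is within $2\epsilon\sqrt n$ of one with at most $n/2$ nonzero entries. Such vectors therefore have a $C\epsilon\sqrt n$-net on the same sphere, of size $C^n\epsilon^{-n/2}$. If also $\|Gb\|_1\le\epsilon n$, some net point has $\|Gb^0\|_1\le C\epsilon n$. For a fixed net point this has probability at most $(C\epsilon)^n$ by (A2). A union bound with small $\epsilon$ proves the inequality.

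Given $\epsilon$, choose $T$ so that w.o.p. the set $O=\{i:|y_i|>T\}$ has at most $\epsilon n$ elements in every variant. A minimizer satisfies

$$0\ge q(b)-q(0)\ge\|Gb\|_1-2\|(Gb)_O\|_1-2Tn+c\|b\|_1\ge(c-C\sqrt\epsilon)\sqrt n\|b\|-2Tn.$$

Taking $\epsilon$ small proves the first claim.

For the second, fix a large $T$ and then a small $\epsilon_1$. W.o.p. $\|G\|\le C$, all $|G_{ij}|\le\epsilon_1$, each column of $X$ has at least $n/2$ entries of size at least $1/(8L)$, and at most $n/8$ rows have $|\mu(x_i)|>T$. Condition on such an $X$, and fix $b^0$ with $\|b^0\|\le C\sqrt n$. At most $n/8$ rows have $|g_i^Tb^0|>T$. By (A3), at least $3n/4$ of the independent signs $\sigma_i=\mathrm{sgn}(y_i-g_i^Tb^0)$ have variance at least $c$. Each coordinate of $G^T\sigma$ therefore has variance at least $c$. By the Berry–Esseen theorem, it exceeds $L^2+1$ in absolute value with probability at least $c$.

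The function $\Theta(\sigma)=\mathrm{dist}(G^T\sigma,[-L^2,L^2]^p)$ thus has mean at least $c\sqrt n$. It is convex and $C$-Lipschitz, so Talagrand's inequality gives $\Theta(\sigma)\ge c\sqrt n$ w.o.p. For fixed $\epsilon$, w.o.p. at most $3L\epsilon n$ rows have $|y_i-g_i^Tb^0|\le\epsilon$.

If $\delta$ is small enough in terms of $\epsilon$, both statements hold simultaneously on an $\epsilon^2\sqrt n$-net of the vectors of norm at most $C\sqrt n$ with at most $\delta n$ nonzero groups. Suppose that a solution has $|A|\le\delta n$, and take a nearest net point. Then $\psi_i=\sigma_i$ for all but $C\epsilon n$ rows. Since $\Theta(\psi)=0$, we get $\Theta(\sigma)\le C\sqrt{\epsilon n}$, a contradiction for small $\epsilon$.

Finally, $\|G\|\,\|\psi\|\ge\|u\|\ge L^{-2}|A|^{1/2}$. ∎

Bayati and Montanari (2012) analyze the Gaussian LASSO by counting nearly active coordinates and bounding singular values. The next lemma obtains both kinds of bound here by counting volumes. Call $E=\prod_kE_k$ *admissible* for a solution if each $E_k$ is $\{0\}$, $\mathrm{span}(b_k)$ or $\mathbb R^{p_k}$.

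**Lemma 3.** *For every $\eta>0$ there is $\tau\in(0,1)$ such that, w.o.p., the following hold for all variants, all $\lambda\in\Lambda$ and all solutions. Here $I$ is any set of rows and $J$ any set of groups.*

*(N) At most $\eta n$ blocks have $\mathrm{gap}_a\le\tau$.*

*(P) If $E$ is admissible and $|I|\ge\dim E+\eta n$, then $\tau\|h\|\le\|(Gh)_I\|+C\,\mathrm{dist}(h,E)$ for all $h\in\mathbb R^p$.*

*(D) If $d_J\ge|I|+\eta n$, then $\tau\|\phi\|\le\|(G^T\phi)_J\|+C\|\phi_{I^c}\|$ for all $\phi\in\mathbb R^n$.*

*Proof.* Work on the event that $\|G\|\le C$ and Lemma 2 holds. No constant below depends on $\tau$.

For a solution, record the altered row, the set $I_0=\{i:|s_i|\le2\}$, and the signs of the other $s_i$. There are at most $C^n$ choices. Round $(s_{I_0},v,\lambda)$ to the grid of spacing $\tau$. By (F3), each choice has at most $C^n\tau^{-|I_0|-p-1}$ rounded records.

A record determines vectors $\psi^0,u^0,r^0_{I_0},b^0$ within $C\tau\sqrt n$ of the true ones, because projection is Lipschitz in the point and in the radius. Hence $\|\psi^0\|\ge c_*\sqrt n/2$ and

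$$\|G^T\psi^0-u^0\|\le C\tau\sqrt n,\qquad\|(Y-Gb^0-r^0)_{I_0}\|\le C\tau\sqrt n. \tag{9}$$

Given $X$, the second event has probability at most $C^n\tau^{|I_0|-1}$, by (A3) applied to the unaltered rows. By Lemma 1, a fixed record satisfies (9) with probability at most $C^n\tau^{|I_0|+p-1}$.

If (N) fails, more than $\eta n$ blocks of $(s_{I_0},v)$ lie in shells of width $C\tau$. There are at most $2^{n+K}$ choices of these blocks. By (F3), the bound on the number of such records gains a factor $C^n\tau^{\eta n}$. The total probability is at most $C^n\tau^{\eta n-2}$.

For (P), it is enough to exclude a unit vector $h\in E$ with $\|(Gh)_I\|<\tau$. Record also $I$, $A$ and the type of each $E_k$. For $k\in A$ we have $\mathrm{span}(b_k)=\mathrm{span}(v_k)$ and $\|v_k\|\ge L^{-2}$, so rounding changes this direction by at most $C\tau$. Thus $h$ is within $C\tau$ of one of at most $(3/\tau)^{\dim E}$ unit vectors $\theta$ determined by the record. For this $\theta$, both (9) and $\|(X\theta)_I\|\le C\tau\sqrt n$ hold. Lemma 1 again bounds the total probability by $C^n\tau^{\eta n-2}$.

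For (D), it is enough to exclude a vector $\phi$ supported on $I$ with $\|\phi\|=\sqrt n$ and $\|(G^T\phi)_J\|<\tau\sqrt n$. Round $\phi$ and $(G^T\phi)_{J^c}$. There are at most $C^n\tau^{-|I|-p+d_J}$ outcomes, each of probability at most $C^n\tau^p$ by Lemma 1.

All three totals are exponentially small when $\tau$ is small. ∎

Each argument below uses finitely many values of $\eta$. A data set is *regular* if it is a variant of a sample for which $\|G\|\le C$ and the conclusions of Lemmas 2 and 3 hold for those values.

### 5.2 Proof of Theorem 1

We first show what each half of (5) gives by itself. The symbol $\Delta$ denotes a primed quantity minus an unprimed one.

**Lemma 4.** *Fix $\gamma>0$, and let $z$ solve a regular data set.*

*(i) If $|Z|\ge|A|+\gamma n$, then $q(b+h)-q(b)\ge c_\gamma\min\{\|h\|^2,\sqrt n\|h\|\}$ for all $h$.*

*(ii) If $d\ge|Z|+\gamma n$, and $z'$ is any point with $F(z')-F(z)=(e_1,e_2)$, then*

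$$\|\Delta\psi\|^2\le C_\gamma\big(\langle\Delta\psi,e_1\rangle+\langle\Delta b,e_2\rangle+\|e_2\|^2\big).$$

*Proof.* Use Lemma 3 with $\eta=\gamma/(8L)$.

(i) By convexity we may assume $\|h\|\le\sqrt n$. With $b'=b+h$ and $r'=r-Gh$,

$$q(b')-q(b)=\sum_i(|r_i'|-\psi_ir_i')+\sum_k(\lambda_k\|b_k'\|-u_k^Tb_k'),$$

and every term is nonnegative. Call a block exceptional if its gap is at most $\tau$, or it is a row with $|(Gh)_i|>T$, or it is a group with $\|b_k'\|>T$. For large $T$ there are at most $2\eta n$ such blocks.

A nonexceptional row in $Z$ contributes at least $\tau(Gh)_i^2/T$. A nonexceptional group contributes at least $\tau\|h_k\|^2/T$ if $k\notin A$, and at least $\lambda_k\,\mathrm{dist}(h_k,\mathrm{span}(b_k))^2/(2T)$ if $k\in A$. Apply (P) with $I$ the nonexceptional part of $Z$, with $E_k=\mathbb R^{p_k}$ for exceptional groups, and with $E_k=\mathrm{span}(b_k)$ otherwise.

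(ii) The definition of $F$ gives

$$\langle\Delta\psi,\Delta r\rangle+\langle\Delta u,\Delta b\rangle=\langle\Delta\psi,e_1\rangle+\langle\Delta b,e_2\rangle. \tag{10}$$

The projection inequality at $z'$ shows that the left side is at least $\sum_i(\psi_i-\psi_i')r_i+\sum_k(u_k-u_k')^Tb_k$. These terms are at least $|r_i|(\Delta\psi_i)^2/2$ and $\|b_k\|\,\|\Delta u_k\|^2/(2\lambda_k)$, respectively. Apply (D) to $\Delta\psi$, with $I=\{i:|r_i|\le\tau\}$ and $J=\{k:\|b_k\|>\tau\}$, and use $G^T\Delta\psi=\Delta u-e_2$. ∎

If all $p_k\ge2$, then $d-|A|\ge\delta n$. At least one part of Lemma 4 therefore applies with $\gamma=\delta/2$. This is the step that uses the grouping.

**Lemma 5.** *Let all $p_k\ge2$. For every $\gamma>0$ there is $\epsilon>0$ with the following property. If two regular data sets differ in at most $\epsilon n$ rows and $|\lambda-\lambda'|\le\epsilon$, then their solutions satisfy $|Z\triangle Z'|+|A\triangle A'|\le\gamma n$.*

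*Proof.* Let $B$ be the set of differing rows. Suppose first that Lemma 4(i) applies to $z$ at level $\delta/2$. On the ball of radius $C\sqrt n$, the functions $q-q(0)$ and $q'-q'(0)$ differ by at most $C\sqrt\epsilon\,n$. Hence $\|\Delta b\|^2+\|\Delta r_{B^c}\|^2\le C\sqrt\epsilon\,n$.

Otherwise apply Lemma 4(ii) to the point with row blocks $s_i'$ outside $B$ and $s_i$ in $B$, and with group blocks $(\lambda/\lambda')u_k'+b_k'$. Here $e_1$ vanishes outside $B$, the score increment vanishes on $B$, and $\|e_2\|\le C\sqrt{\epsilon n}$. It follows that $\|(\psi'-\psi)_{B^c}\|^2+\|u'-u\|^2\le C\sqrt\epsilon\,n$.

Use (N) with $\eta=\gamma/4$. Consider a block outside $B$ that changes side and has gap greater than $\tau$ in both solutions. For small $\epsilon$, its $(r,b)$ part and its $(\psi,u)$ part each move by at least $\tau/2$. So in either case at most $(\epsilon+2\eta+C\sqrt\epsilon/\tau^2)n$ blocks change side. ∎

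The next two lemmas exclude the endpoints in (5). Their bounds are uniform in the fixed value of $\lambda$.

**Lemma 6.** *Fix $\lambda$ and $c_0>0$, and allow any group sizes up to $L$. Let $\mathcal U_\gamma$ be the event that (6) holds with constant $c_0$ and $|Z|\ge d-\gamma n$. Then $\lim_{\gamma\downarrow0}\limsup_n\Pr(\mathcal U_\gamma)=0$.*

*Proof.* Constants may depend on $c_0$. Work on $\mathcal U_\gamma$ with a regular sample, and put $h=b-b^{-i}$. Since $q(b^{-i})-q(b)\le\|g_i\|\,\|h\|$, growth gives $\|h\|\le C$. By (N) with $\eta=\gamma$, at most $2\gamma n+C/\tau^2\le3\gamma n$ blocks change side between the two solutions.

The vector $h$ belongs to

$$W=\{h':h'_{J^c}=0,\ (Gh')_I=0\},\qquad I=Z\cap Z^{-i},\quad J=A\cup A^{-i},$$

where $Z^{-i}$ does not include $i$. Almost surely every submatrix of $G$ has full rank, so $\dim W=(d_J-|I|)_+\le C\gamma n$.

Given the other observations, $W$ is determined by the set of blocks that change side. By (F1), w.o.p. $|g_i^Th|\le\omega$, where $\omega=C\sqrt{\gamma\log(1/\gamma)}$. If $i\in Z$, this means that $|y_i-g_i^Tb^{-i}|\le\omega$, an event of probability at most $2L\omega$. Summing over $i$ and using $|Z|\ge(\delta-\gamma)n$ gives $(\delta-\gamma)\Pr(\mathcal U_\gamma)\le2L\omega+o(1)$. ∎

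**Lemma 7.** *Fix $\lambda$, and let all $p_k\ge2$. Let $\mathcal L_\gamma$ be the event that some solution has $|Z|\le|A|+\gamma n$. Then $\lim_{\gamma\downarrow0}\limsup_n\Pr(\mathcal L_\gamma)=0$.*

*Proof.* Take $\gamma\le\delta/4$ and a regular sample in $\mathcal L_\gamma$. By Lemma 5, every solution of every variant has $|Z|\le|A|+2\gamma n$, and hence $d\ge|Z|+\delta n/2$. By Lemma 4(ii), the score of each variant is unique and satisfies $\|\psi'-\psi\|\le C\|Y'-Y\|$ for every response vector $Y'$ and corresponding score $\psi'$. This constant does not depend on $\gamma$.

By duality, $\Phi(Y)=\min_bq(b)$ is the maximum of $\psi^TY$ over $\psi\in[-1,1]^n$ with $\|G_k^T\psi\|\le\lambda_k$ for all $k$. Its subgradients are the scores. The subdifferential of a finite convex function is differentiable almost everywhere, with a symmetric positive semidefinite derivative (Rockafellar and Wets, 1998, Theorem 13.51). Call this derivative $\Phi''$. At the variants above, $\|\Phi''\|\le C$ wherever it exists.

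If $\psi$ maximizes $w^T\psi$ over the feasible set, then $\Phi''w=0$. This applies to the signed coordinate vectors of the rows outside $Z$, and to $G_kb_k$ for $k\in A$. By (P) with $\eta=\gamma$, any $\lfloor|Z|-3\gamma n\rfloor_+$ of the vectors $(G_kb_k)_Z$, $k\in A$, are linearly independent. So $\Phi''$ has rank at most $3\gamma n+1$, and $\mathrm{tr}\,\Phi''\le C\gamma n$.

Let $\chi$ be the indicator that $\Phi''$ exists and satisfies this trace bound. As a function of $y_i$, the score $\psi_i$ is Lipschitz and vanishes at $\tilde y_i=g_i^Tb^{-i}$. Suppose that $|y_i|$, $|\tilde y_i|$ and $|\mu(x_i)|$ are at most $T$. Then, by Fubini's theorem and the lower bound in (A3), almost surely

$$|\psi_i|\le\int_{-T}^T(\chi\Phi''_{ii})\big|_{y_i=t}\,dt\le C_T\,\mathbb E[\chi\Phi''_{ii}\mid X,Y_{-i}].$$

Sum over $i$, take expectations, and use $\sum_i|\psi_i|\ge c_*^2n$. This gives

$$c_*^2\Pr(\mathcal L_\gamma)\le C_T\gamma+\Pr\big(\max\{|y_1|,|\tilde y_1|,|\mu(x_1)|\}>T\big)+o(1).$$

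The three variables are tight, by (A2), (A3), Lemma 2, and the independence of $g_1$ and $b^{-1}$. Let $n\to\infty$, then $\gamma\to0$, then $T\to\infty$. ∎

*Proof of part (a).* Lemma 7 gives $\gamma_1>0$ with $\Pr(\mathcal L_{\gamma_1})<1/4$. Outside this event, a regular sample satisfies (6) with a fixed constant $c_0$, by Lemma 4(i). Lemma 6 then gives $\gamma>0$ such that, for each $\lambda$, with probability at least $1/3$ the sample is regular and

$$|A|+\gamma n\le|Z|\le d-\gamma n.$$

Take $\epsilon$ from Lemma 5 at level $\gamma/(2L)$. Apply the bounded differences inequality to the Hamming distance from this set of samples. W.o.p. the observed sample differs from one of them in at most $\epsilon n/2$ rows. Take a union bound over a finite $\epsilon$-net of $\Lambda$. Lemma 5 gives (5) for all $\lambda$, and Lemma 4 gives (6) and uniqueness. ∎

*Proof of part (b).* If $|Z|<|A|$, there is a nonzero $h$ supported on $A$ with $(Gh)_Z=0$. With singleton groups, $q$ is affine near $b$ along this direction, so the minimizer is not unique. Thus (6) forces $|Z|\ge|A|=d$, and Lemma 6 applies for every $\gamma>0$. ∎

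### 5.3 Proof of Theorem 2

From now on all $p_k\ge2$. We work on the event, which holds w.o.p., that the full sample and the samples with one or two rows deleted are regular and satisfy Theorem 1(a).

**Linearization.** Let $D$ be symmetric and block diagonal, with $0\preceq D\preceq\mathrm{Id}$. For $\xi\in\mathbb R^{n+p}$, put

$$(\dot\psi,\dot u)=D\xi,\qquad(\dot r,\dot b)=\xi-D\xi,\qquad M(D)\xi=(\dot r+G\dot b,\ \dot u-G^T\dot\psi).$$

Write $|D-D'|=\sum_a\|D_a-D_a'\|$. Let $D(z)$ be the derivative of $\Pi$. Its block is the identity if $\|z_a\|\le\rho_a$, and otherwise it is

$$\frac{\rho_a}{\|z_a\|}\Big(\mathrm{Id}-\frac{z_az_a^T}{\|z_a\|^2}\Big).$$

If $\bar D$ is the average of $D(\cdot)$ over the segment from $z$ to $z'$, then

$$F(z')-F(z)=M(\bar D)(z'-z). \tag{11}$$

For $D=D(z)$ we have $\dot r_Z=0$, $\dot\psi_{Z^c}=0$, $\dot b_{A^c}=0$ and $\dot u_A=(H/n)\dot b_A$. The equation $M(D)\xi=(e_1,e_2)$ therefore reduces to

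$$G_{ZA}\dot b_A=(e_1)_Z,\qquad(H/n)\dot b_A-G_{ZA}^T\dot\psi_Z=(e_2)_A, \tag{12}$$

and the remaining equations determine $\dot r_{Z^c}$ and $\dot u_{A^c}$. Up to scaling and sign, (12) is the system in (3).

**Lemma 8.** *There are $c,C$ such that, if $z$ is a solution and $|D-D(z)|\le cn$, then $\|M(D)^{-1}\|\le C$.*

*Proof.* Fix $\eta$ much smaller than the constant in (5) divided by $L$. Suppose first that $D$ and $D(z)$ differ in at most $\eta n$ blocks. Call these blocks exceptional, along with those of gap at most $\tau$ and the groups with $\|b_k\|>T$. For large $T$ there are at most $3\eta n$ exceptional blocks.

Let $M(D)\xi=e$. As in (10),

$$\mathcal E:=\xi^TD(\mathrm{Id}-D)\xi=\langle\dot\psi,e_1\rangle+\langle\dot b,e_2\rangle\le2\|\xi\|\,\|e\|,$$

and every block contributes a nonnegative amount to $\mathcal E$. A nonexceptional group in $A$ has $c\le\lambda_k/\|v_k\|\le1-c$. It therefore contributes at least

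$$c\big\{\|\dot u_k\|^2+\mathrm{dist}(\dot b_k,\mathrm{span}(b_k))^2\big\}.$$

On the other nonexceptional blocks, $\dot r_i=0$ for $i\in Z$, $\dot\psi_i=0$ for $i\notin Z$, and $\dot b_k=0$ for $k\notin A$.

Apply (P) as in Lemma 4(i). Apply (D) with $I$ the union of $Z$ and the exceptional rows, and $J$ the nonexceptional part of $A$. By (5), the size conditions hold. We obtain $\|\dot b\|+\|\dot\psi\|\le C(\|e\|+\sqrt{\mathcal E})$, and the equations give the same bound for $\dot r$ and $\dot u$. Hence $\|\xi\|\le C\|e\|$.

In general, at most $\eta n$ blocks differ by more than $c/\eta$. The others change $M$ by at most $Cc/\eta$ in operator norm, so the bound persists for small $c$. ∎

**An exact identity.** Fix $i$. In this step and the next, $G$, $F$ and $M$ refer to the sample without row $i$. Let $z^{-i}$ be its solution, and let $z$ be the full solution with block $i$ removed. With $\hat g=(0,g_i)$,

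$$F(z)-F(z^{-i})=\psi_i\hat g.$$

Growth of the leave-one-out objective gives $\|b-b^{-i}\|\le C$. Lemma 4(ii) then bounds the change in the score. Growth also gives $\|b_\lambda-b_{\lambda'}\|\le C\sqrt n|\lambda-\lambda'|$, and the score is handled by the comparison point in Lemma 5, with $B$ empty. Thus

$$\|z-z^{-i}\|\le C,\qquad\|z^{-i}_\lambda-z^{-i}_{\lambda'}\|\le C\sqrt n\,|\lambda-\lambda'|. \tag{13}$$

The first bound holds for every value of $y_i$. The second also holds for the full solution.

Now let $z',z^0$ be any points, with radii $\rho_a',\rho_a^0$, and put $t_a=\|z_a'-z_a^0\|+|\rho_a'-\rho_a^0|$. Since $D_a$ is Lipschitz on each side of its sphere,

$$|D(z')-D(z^0)|\le C\sum_at_a+\#\{a:\mathrm{gap}_a(z^0)\le t_a\}. \tag{14}$$

By (13), (14) and (N), Lemma 8 applies both to $D(z)$ and to the average $\bar D$ over the segment from $z^{-i}$ to $z$. Define

$$\kappa(D)=\hat g^T(\mathrm{Id}-D)M(D)^{-1}\hat g.$$

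By (11), $\tilde r_i=r_i+\psi_i\kappa(\bar D)$.

The matrix in (3) is invertible, by Lemma 8 for the full sample. For $i\notin Z$, equation (12) gives $\kappa_i=\kappa(D(z))$. For $i\in Z$, the Schur complement of row and column $i$ in that matrix is $-\kappa(D(z))$, so the same equality holds. Therefore

$$\tilde r_i-\check r_i=\psi_i\{\kappa(\bar D)-\kappa(D(z))\}. \tag{15}$$

To compare two values of $\kappa$, let $\xi=M(D)^{-1}\hat g$ and $\xi^0=M(D^0)^{-1}\hat g$, where both inverses have norm at most $C$. The resolvent identity gives

$$\|\xi-\xi^0\|\le C\|(D-D^0)\xi^0\|. \tag{16}$$

Substituting $g_i=\dot u^0-G^T\dot\psi^0$ and $\dot r=-G\dot b$ gives $\kappa(D)=\langle D^0\xi^0,(\mathrm{Id}-D)\xi\rangle$. Exchanging the two roles and subtracting gives $\kappa(D)-\kappa(D^0)=\langle\xi^0,(D^0-D)\xi\rangle$. With (16) and $\|D_a-D_a^0\|\le1$, we obtain

$$|\kappa(D)-\kappa(D^0)|+\|\xi-\xi^0\|^2\le C\sum_a\|D_a-D_a^0\|\,\|\xi_a^0\|^2. \tag{17}$$

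**Proof of part (a).** Fix a small $\eta$, take $\tau$ from (N), and choose a finite net of $\Lambda$ that is sufficiently fine in terms of $\eta$ and $\tau$. For $\lambda$ near the net point $\lambda_0$, put $D^0=D(z^{-i}_{\lambda_0})$. By (13) and (14), both $D=\bar D$ and $D=D(z)$ satisfy $|D-D^0|\le2\eta n$.

The sum in (17) is then at most the largest sum of $\|\xi_a^0\|^2$ over $\lceil2\eta n\rceil$ blocks. The matrix $M(D^0)$ is independent of $g_i$. By (F1) and a union bound over $i$ and $\lambda_0$, w.o.p.

$$|\kappa(D)-\kappa(D^0)|+\|\xi-\xi^0\|^2\le C\eta\log(1/\eta) \tag{18}$$

for all $i$ and $\lambda$. Since $\eta$ is arbitrary, (15) proves part (a). ∎

The rate needs a sharper form of (N).

**Lemma 9.** *Under (A4), for fixed $\lambda$, every block of the solution satisfies $\Pr(\mathrm{gap}_a\le t)\le Ct+e^{-cn}$ for $0<t\le1$.*

*Proof.* For a row $i$, compare the solutions for two values of $y_i$, with block $i$ removed. By (13), both are within $C$ of $z^{-i}$. Equation (11) and Lemma 8 give $\|\Delta b\|\le C|\Delta\psi_i|$. Since $y_i=r_i+g_i^Tb$, we get $|\Delta y_i|\le C|\Delta s_i|$. So the values of $y_i$ that give a gap at most $t$ lie in two intervals of length $Ct$, and (A3) applies.

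For a group $k$, let $\psi'$ be a score for the problem without that group. It is a function of $(X_{-k},Y)$. If $\mathrm{gap}_k\le t$, then $\|b_k\|\le t$. The full solution without block $k$ solves the reduced problem with response $Y-G_kb_k$. The proof of Lemma 4(ii), with $k$ removed from $J$, gives $\|\psi-\psi'\|\le Ct$. Hence

$$\big|\,\|G_k^T\psi'\|-\lambda_k\big|\le Ct,\qquad\|\psi'\|^2\ge c_*^2n/4. \tag{19}$$

Given $(X_{-k},Y)$, the rows of $X_k$ are independent. By Bayes' formula, their densities are at most $L^2/f(y_i\mid x_{i,-k})$, where $f$ is the conditional density of the response given the other groups. Also,

$$\Pr\big(f(y_i\mid x_{i,-k})\le T^{-2}\big)\le\Pr(|y_i|>T)+2/T.$$

For large $T$, w.o.p. all but $c_*^2n/8$ rows therefore have conditional density at most $C$. Under (19), these rows carry at least $c_*^2n/8$ of $\|\psi'\|^2$. By (F2), $G_k^T\psi'$ then has conditional density at most $C$. The shell in (19) has volume at most $Ct$. ∎

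**Proof of part (b).** Return to the sample without row $i$, and take $D^0=D(z^{-i})$ at the given $\lambda$. By (A2), with probability tending to one, $\max_a\|\xi_a^0\|\le\ell:=C\sqrt{\log n/n}$ for all $i$.

Let $N$ count the blocks with $\mathrm{gap}_a(z^{-i})\le\|z_a-z_a^{-i}\|$. By (13) and (14), both $|\bar D-D^0|$ and $|D(z)-D^0|$ are at most $S:=C\sqrt n+N$. We have $z-z^{-i}=\psi_i\xi$ with $\xi=M(\bar D)^{-1}\hat g$, and (17) gives $\|\xi-\xi^0\|^2\le C_1\ell^2S$.

Put $t=\sqrt{2C_1}\,\ell$. At most $S/2$ blocks have $\|\xi_a-\xi_a^0\|>t$. Every other block counted by $N$ has gap at most $\ell+t$. Let $N_i$ be the number of blocks of $z^{-i}$ with such a gap. Then $N\le N_i+S/2$, so $S\le C\sqrt n+2N_i$.

By (15) and (17), $|\tilde r_i-\check r_i|\le C\ell^2(\sqrt n+N_i)$. Lemma 9 for the reduced sample gives $\mathbb EN_i\le Cn\ell$. Averaging over $i$ and using Markov's inequality gives the bound $O_p(n\ell^3)=O_p(n^{-1/2}\log^{3/2}n)$. ∎

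### 5.4 Proof of Theorem 3

Constants may depend on $\varphi$. Fix $\lambda$, and project all fitted coefficient vectors onto a centered ball of large fixed radius. By Lemma 2, w.o.p. this changes nothing. Put

$$\zeta_i=\varphi(y_i-x_i^T\hat\beta^{-i})-\varphi(y_i)-R(\hat\beta^{-i}).$$

Define $\zeta_i^j$ in the same way from the fit $\hat\beta^{-ij}$ without rows $i$ and $j$. Both variables have mean zero given the observations other than $i$, and $\zeta_i^j$ does not depend on observation $j$. For $i\ne j$, it follows from (A2) and (13) that

$$\mathbb E\zeta_i\zeta_j=\mathbb E(\zeta_i-\zeta_i^j)(\zeta_j-\zeta_j^i)\le C\,\mathbb E\|\hat\beta^{-i}-\hat\beta^{-ij}\|^2\le C/n.$$

Also $\mathbb E\zeta_i^2\le C$, so $n^{-1}\sum_i\zeta_i=O_p(n^{-1/2})$. The function $R$ is $C$-Lipschitz, so w.o.p. $|R(\hat\beta^{-i})-R(\hat\beta)|\le Cn^{-1/2}$ for all $i$. Theorem 2 now gives consistency at each $\lambda$, and the stated rate under (A4).

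For uniformity, use the net from the proof of Theorem 2(a). By (13), (18) and $|\kappa_i|\le C$,

$$\frac1n\sum_i|\check r_i(\lambda)-\check r_i(\lambda_0)|+|R(\hat\beta_\lambda)-R(\hat\beta_{\lambda_0})|\le C|\lambda-\lambda_0|+C\eta\log(1/\eta).$$

The right side can be made arbitrarily small, which proves (a).

For (b), let $m$ be the model error of $\beta$, and let $N$ be an independent standard normal variable. Up to a term that does not involve $\beta$, the risk equals $\mathbb E(|\varepsilon+\sqrt m\,N|-|\varepsilon|)$. This is a fixed continuous function of $m$. Its derivative for $m>0$ is the density of $\varepsilon+\sqrt m\,N$ at zero, so it is strictly increasing. The model errors are uniformly bounded w.o.p., so (7) implies (b).

For (c), apply (a) to bounded Lipschitz approximations of the indicators of $[-t,t]$. For these functions, $n^{-1}\sum_i\varphi(y_i)-\mathbb E\varphi(y)\to_p0$. The laws of $|y-x^T\beta|$ for $\|\beta\|\le C$ are uniformly tight and have densities at most $2L$. For any prescribed accuracy, finitely many approximations therefore suffice. It follows that the empirical distribution function of the $|\check r_i|$ approaches that of the new absolute residual, in probability and uniformly in $t$ and $\lambda$. Evaluating at $\hat t$ and just below it proves (c). ∎

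### 5.5 Proof of Theorem 4

Let $\bar P$ be the $p\times p$ matrix that maps $e_2$ to $\dot b$ in (12) when $e_1=0$. Let $P_i$ be the same map with row $i$ removed and $D=D(z)$. Let $P_i^0$ be its version for $D^0=D(z^{-i}_{\lambda_0})$, as in the proof of Theorem 2(a). All three matrices are symmetric with norm at most $C$. Moreover, $\kappa_i=g_i^TP_ig_i$, and $\bar P-P_i$ has rank at most one.

For $\nu$ in a fixed compact subset of $(0,\infty)$, let $U$ equal $(H/n+\nu\,\mathrm{Id})^{-1}$ on the selected groups and zero elsewhere. Its blocks are $(\mathrm{Id}-D_k)\{D_k+\nu(\mathrm{Id}-D_k)\}^{-1}$, which are Lipschitz in $D_k$ and $\nu$. Define $U^0$ from $D^0$ in the same way.

The nuclear norms of $P_i-P_i^0$ and $U-U^0$ are at most $C|D-D^0|\le C\eta n$. By (18) and (F1), w.o.p.

$$\|(P_i-P_i^0)g_i\|^2+\|(U-U^0)g_i\|^2\le C\eta\log(1/\eta).$$

The matrices $P_i^0$ and $U^0$ are independent of $g_i$. Apply the Hanson–Wright inequality to $P_i^0$ and $P_i^0U^0$, with a finite net for $\nu$. Since $\eta$ is arbitrary, uniformly in $i$, $\lambda$ and $\nu$,

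$$\kappa_i=\bar\kappa+o_p(1),\qquad g_i^TP_iUg_i=\frac{\mathrm{tr}(\bar PU)}n+o_p(1),\qquad\text{where }\bar\kappa=\frac{\mathrm{tr}\,\bar P}n. \tag{20}$$

Lemma 8 bounds $\|V\|$, so $\kappa_i\ge c$ for $i\in Z$. With probability tending to one, $\bar\kappa$ and $\nu:=|Z|/(n\bar\kappa)$ therefore lie in $[c,C]$. We use this value of $\nu$.

For $i\in Z$, a solution of (12) with $e_1=0$ satisfies $\dot b=P_i(e_2+g_i\dot\psi_i)$ and $g_i^T\dot b=0$. Hence $\dot\psi_i=-g_i^TP_ie_2/\kappa_i$. On the selected coordinates, (12) becomes

$$\frac Hn\bar P+\sum_{i\in Z}\frac{g_ig_i^TP_i}{\kappa_i}=\mathrm{Id}.$$

Multiply by $U$, take traces and use (20). This gives $\mathrm{tr}\,\bar P=\mathrm{tr}\,U+o_p(n)$. Multiplying by $\nu$, we obtain

$$|Z|=|A|+\sum_{k\in A}(p_k-1)\frac{\nu\|b_k\|}{\nu\|b_k\|+\lambda_k}+o_p(n).$$

Thus $\bar\kappa$ solves (8) up to $o_p(n)$, uniformly in $\lambda$. By Lemma 2 and (N), at least $\delta n/2$ groups have $c\le\|b_k\|\le C$. On each compact subset of $(0,\infty)$, the right side of (8) therefore has derivative at most $-cn$ in $\kappa$. It follows that $\hat\kappa-\bar\kappa=o_p(1)$ uniformly, and (20) completes the proof. ∎
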